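# Sharp Bounds for Bicriteria Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many items an $r$-round distributed algorithm must output to reach a $1-\epsilon$ fraction of the value of the best $k$ items under a monotone submodular function. Epasto, Mirrokni and Zadimoghaddam showed that about $3rk/\epsilon^{1/r}$ items suffice when machines hold roughly $\sqrt n$ of the $n$ items. They proved a lower bound only for $r=1$. We determine the optimum, including its leading constant. For every fixed $r$, as $\epsilon\to0$, the optimal expected output size is
$$\Big(\frac{(r!)^{1/r}}{r+1}+o(1)\Big)\frac{k}{\epsilon^{1/r}}.$$
The constant decreases from $1/2$ to $1/e$ as $r$ grows. Our algorithm runs in polynomial time, while the lower bound allows unlimited computation and replication of items. We also find how the answer depends on memory. If machines hold $n^\gamma$ items, where $1/(q+1)<\gamma<1/q$ for a fixed integer $q\le r$, then the optimal size with polynomially many queries is $\Theta\big(k/\epsilon^{1/\lfloor r/q\rfloor}+k\log(1/\epsilon)\big)$.

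## 1 INTRODUCTION

Let $\mathbb N$ be a ground set of $n$ items, and write $A+x$ for $A\cup\{x\}$. A function $f:2^{\mathbb N}\to\mathbb R_{\ge0}$ is *submodular* if $f(A+x)-f(A)\ge f(B+x)-f(B)$ whenever $A\subseteq B$ and $x\notin B$. Such functions model coverage, clustering and summarization, often on data too large for one machine. Throughout, $f$ is monotone and submodular, and OPT is a most valuable set of at most $k$ items. We assume $f(\mathrm{OPT})>0$.

A bicriteria algorithm may output more than $k$ items, but must reach value $(1-\epsilon)f(\mathrm{OPT})$ for a given $\epsilon\in(0,1)$. On one machine, the greedy algorithm does this with $\lceil k\ln(1/\epsilon)\rceil$ items [17]. Epasto, Mirrokni and Zadimoghaddam [7] reach this value in expectation in $r$ distributed rounds with $O(rk/\epsilon^{1/r})$ items. They also show that one round requires $\Omega(k/\epsilon)$ items. Their work leaves open the right size for $r\ge2$, the leading constant for any $r$, and the case of machines that hold far fewer than $\sqrt n$ items.

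**The model.** There are $m$ workers and a central machine. Each holds at most $s$ items, its *capacity*, and can evaluate $f$ only on subsets of the items it holds. As in [7], a round is one interaction between the central machine and the workers.

The central machine starts with a set $C_0$ of items. In round $t$ it assigns a set of items to each worker and sends it a message. It reads the replies and then chooses the set $C_t$ of items that it holds next. The output is a subset of $C_r$. Our lower bound does not restrict messages, computation, or the overlap between the workers' sets. Our algorithms communicate only short lists of items.

The answers are expressed through the constants
$$c_r=\frac{(r!)^{1/r}}{r+1}.$$
We have $c_1=0.5$, $c_2\approx0.471$ and $c_3\approx0.454$. Moreover $c_r>1/e$ for all $r$, and $c_r\to1/e$.

| Result | Capacity | Size of output |
|---|---|---|
| BicriteriaGreedy [7] | $n^{1/2}$ | $\tilde O(rk/\epsilon^{2/r})$ |
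| HybridAlg [7] | $n^{1/2}$ | $(3r+o(1))\,k/\epsilon^{1/r}$ |
| TableGreedy\*, worst-case size | $n^{1/2}$ | $((1+1/r)c_r+o(1))\,k/\epsilon^{1/r}$ |
| TableGreedy\*, expected size | $n^{1/2}$ | $(c_r+o(1))\,k/\epsilon^{1/r}$ |
| LevelGreedy\* | $n^{1/(q+1)}$ | $5q^2k/\epsilon^{1/R}+k\ln(1/\epsilon)$ |
| Lower bound\*, expected size | $n^{1/q-\Omega(1)}$ | $(c_R-o(1))\,k/\epsilon^{1/R}$ |

Table 1: Output size for a $(1-\epsilon)$-approximation in $r$ rounds, for fixed $r$ and $\epsilon\to0$. Here $1\le q\le r$ and $R=\lfloor r/q\rfloor$. Capacities show only the power of $n$. Starred rows are proved in this paper.

**Our Contributions.** Algorithm TableGreedy replaces the leading constant $3r$ of [7] by $c_r$ for the expected size (Theorem 2.2). It can also guarantee both value and size in every execution, with constant $(1+1/r)c_r\le1$.

The gain has two sources. First, an optimal item is reported to the central machine at most once, so the $r$ rounds share a single budget of $k$ optimal items. This removes the factor $r$. Second, we keep a table of solutions of different sizes. Each round then bounds the new error by a discrete derivative of the old error with respect to size. Summing by parts $r$ times produces the factorial in $c_r$.

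Algorithm LevelGreedy works with capacity about $n^{1/(q+1)}$, at the cost of $q$ rounds for each round of the large-memory setting (Theorem 2.6).

A single hardness result (Theorem 3.1) shows that both the constant $c_r$ and the exponent $1/\lfloor r/q\rfloor$ are optimal. It concerns general submodular functions given by a value oracle, whereas the one-round bound of [7] uses coverage functions.

### 1.1 Related Work.

The closest work is [7], and we know of no published improvement of its trade-off. For solutions of size $k$, distributed greedy algorithms were developed in [4, 13, 15], and multi-round algorithms approaching $1-1/e$ in [5, 10, 12]. Liu and Vondrák [12] prove a round lower bound for thresholding algorithms. Assadi and Khanna [2] study rounds and communication for maximum coverage, and Hajiaghayi, Mittal and Monemizadeh [9] settle the number of streaming passes needed to approach $1-1/e$. Submodular cover has been studied in distributed [14] and streaming [18] settings. Feldman and Kuhnle [8] treat sequential bicriteria maximization.

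We use several known ideas. Filtering the input against a solution computed on a sample is due to Kumar et al. [10], and [12] uses a shared sample to avoid duplicating the data. Barbosa et al. [5] keep a pool of good items across rounds. Collecting or reweighting the items that violate a sampled solution comes from Clarkson [6], with a version for few rounds in [1]. Hard instances whose layers are discovered one at a time are standard in adaptive complexity [3, 11]. Our additions are the table and its analysis, the accounting of optimal items across rounds, and a hard function that matches both.

## 2 ALGORITHM TABLEGREEDY

The subroutine $\mathit{Greedy}(b,A,P)$ starts from the set $A$, performs $b$ *steps*, and returns the resulting set. A step replaces the current set $B$ by $B'=B+x$, where $x$ maximizes $f(B+x)$ over the *pool* $P$. Ties are broken by a fixed order, and $B'=B$ if $P$ is empty. An item $x\in\mathbb N$ *beats* the step if $f(B+x)>f(B')$. Items of the pool never beat a step.

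TableGreedy has $r+1$ stages on the central machine, separated by $r$ rounds. In each stage, entry $j$ of the table has two candidates. One extends entry $j$ of the previous stage, and the other extends entry $j-1$ of the current stage. The workers hold any fixed balanced partition of $\mathbb N$ and report the items that beat a step. The parameter $\eta\in(0,1/2]$ controls the accuracy of the leading constant.

> **Algorithm 1: TableGreedy.** Input: $\mathbb N,r,\epsilon,k,\eta$.
>
> 1. Set $\alpha=\epsilon^{-1/r}$, $\;J=\lfloor e^{2\eta}(r!)^{1/r}\alpha/r\rfloor$ and $u=\lceil k\ln((J+r)/\eta^2)\rceil$.
> 2. Set $Q=(J+1)(k+u)+\lceil4\ln(3r^2n)\rceil$ and $p=\min\{1,\sqrt{rQ/n}\}$.
> 3. For each stage $i=1,\dots,r+1$:
>    - Let $X_i$ contain each item independently with probability $p$. Set $P_i=X_i\cup W_1\cup\dots\cup W_{i-1}$.
>    - For $j=0,\dots,J$:
>      - $U^i_j\leftarrow \mathit{Greedy}(u,T^{i-1}_j,P_i)$, or $\emptyset$ if $i=1$;
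>      - $S^i_j\leftarrow$ the more valuable of $U^i_j$ and $T^i_{j-1}$, or $U^i_0$ if $j=0$;
>      - $T^i_j\leftarrow \mathit{Greedy}(k,S^i_j,P_i)$.
>    - If $i\le r$, broadcast the steps of this stage. The workers return the set $W_i$ of items that beat at least one of them.
> 4. Return the candidates $S^{r+1}_0,\dots,S^{r+1}_J$.

The workers send $X_{i+1}$ together with $W_i$. The first sample is $C_0$. Alternatively, as in [12], it can be given to all machines in round 1, and each computes stage 1 itself.

### 2.1 Analysis

Define the *gap* of a set, and the drop in the gap caused by an item, as
$$g(A)=\max\Big\{0,\,1-\frac{f(A)}{f(\mathrm{OPT})}\Big\},\qquad \partial(x,A)=g(A)-g(A+x).$$
Truncating a monotone submodular function at a constant preserves submodularity. Hence $\partial(x,A)$ is nonnegative and nonincreasing in $A$, and $g(A)\le\sum_{x\in\mathrm{OPT}}\partial(x,A)$.

Let $w_\ell(j)$ be the coefficient of $z^j$ in $(1-z)^{-\ell}$, with $w_\ell(-1)=0$. Thus $w_0$ is the indicator of $j=0$, and $w_\ell(j)=\binom{j+\ell-1}{j}$ for $\ell\ge1$. We use the identities
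$$w_\ell(j)-w_\ell(j-1)=w_{\ell-1}(j)\quad(\ell\ge1),\qquad \sum_{j=0}^Jw_\ell(j)=\binom{J+\ell}{\ell}.\tag{1}$$

The main lemma bounds a weighted sum of the final gaps.

**Lemma 2.1.** *In every execution, $\sum_{j=0}^J w_r(j)\,g(S^{r+1}_j)\le(e^{2\eta}/r)^r$.*

Before proving the lemma, we derive the guarantee from it.

**Theorem 2.2.** *Suppose $r^r\le1/\epsilon$, and let $E=k\ln(1/\epsilon)+2rk\ln(6/\eta)$. The following hold for every outcome of the samples.*

*(a) The most valuable candidate has value at least $(1-\epsilon)f(\mathrm{OPT})$ and size at most $e^{2\eta}(1+1/r)\,c_rk/\epsilon^{1/r}+E$.*

*(b) If candidate $j$ is chosen with probability proportional to $w_r(j)$, its expected value is at least $(1-\epsilon)f(\mathrm{OPT})$ and its expected size is at most $e^{2\eta}c_rk/\epsilon^{1/r}+E$.*

*Proof.* The total weight is $\binom{J+r}{r}\ge(J+1)^r/r!\ge(e^{2\eta}\alpha/r)^r$. By Lemma 2.1, the weighted average of the gaps is at most $\alpha^{-r}=\epsilon$. This proves both claims about value.

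Induction on $i$ and $j$ gives $|S^i_j|\le jk+(i-1)(k+u)$. Since $r\le\alpha$ and $J\le e\alpha$, we have $J+r\le4\alpha$. Therefore
$$r(k+u)\le rk\big(2+\ln(4\alpha/\eta^2)\big)\le E,$$
and candidate $j$ has at most $jk+E$ items. Part (a) follows from $j\le J$. For (b), the identity $j\,w_r(j)=r\,w_{r+1}(j-1)$ and (1) give
$$\mathbb E[j]=r\binom{J+r}{r+1}\Big/\binom{J+r}{r}=\frac{rJ}{r+1}\le e^{2\eta}c_r\alpha.\qquad\square$$

The proof of Lemma 2.1 needs two facts about running Greedy on a pool that may miss optimal items.

**Lemma 2.3.** *Let $A'=\mathit{Greedy}(b,A,P)$ with $b\ge1$, and let $W$ contain every item that beats one of these steps. Then*

*(a) $\partial(x,A')\le(g(A)-g(A'))/b$ for every $x\notin W$;*

*(b) $g(A')\le\sum_{x\in\mathrm{OPT}\cap W}\partial(x,A)+e^{-b/k}g(A)$.*

*Proof.* For a step from $B$ to $B'$ and $x\notin W$, we have $\partial(x,A')\le\partial(x,B)\le g(B)-g(B')$. Summing over the steps proves (a).

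Let $\sigma$ be the sum in (b). At each step,
$$g(B)\le\sum_{x\in\mathrm{OPT}}\partial(x,B)\le\sigma+k\big(g(B)-g(B')\big).$$
Thus $g(B')-\sigma\le(1-1/k)(g(B)-\sigma)$. Iterating gives $g(A')-\sigma\le(1-1/k)^b(g(A)-\sigma)\le e^{-b/k}g(A)$. $\square$

The idea is now as follows. An optimal item that beats stage $i+1$ did not beat stage $i$. Its drop is therefore bounded by the difference between adjacent entries of the table of stage $i$. The weights $w_\ell$ are chosen so that these differences telescope.

**Proof of Lemma 2.1.** For the analysis, let $W_{r+1}$ be the set of items that beat a step of the last stage. Reported items belong to all later pools, so $W_1,\dots,W_{r+1}$ are disjoint. With $\kappa_i=|\mathrm{OPT}\cap W_{i+1}|/k$ we get
$$\kappa_1+\dots+\kappa_r\le1.\tag{2}$$

Write $\psi_i(j)=g(S^i_j)$ for $0\le j\le J$, and set $\psi_i(J+1)=0$. The choice of the table entries ensures $g(T^i_j)\ge\psi_i(j+1)$. If $x\in W_{i+1}$, then $x\notin W_i$, and Lemma 2.3(a) gives
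$$\partial(x,T^i_j)\le\frac{\psi_i(j)-\psi_i(j+1)}{k}.$$
Put $\theta=\eta^2/(J+r)$, so that $e^{-u/k}\le\theta$. Applying Lemma 2.3(b) to the steps from $T^i_j$ to $U^{i+1}_j$ yields
$$\psi_{i+1}(j)\le g(U^{i+1}_j)\le\kappa_i\big(\psi_i(j)-\psi_i(j+1)\big)+\theta\,\psi_i(j).\tag{3}$$

Define $M_i(\ell)=\sum_{j=0}^Jw_\ell(j)\psi_i(j)$. Multiply (3) by $w_\ell(j)$ and sum by parts using (1). For $\ell\ge1$ this gives
$$M_{i+1}(\ell)\le\kappa_iM_i(\ell-1)+\theta M_i(\ell).\tag{4}$$
Let $L=(J+r)/(\eta r)$. Since $\psi_1\le1$, for $0\le\ell\le r$ we have
$$M_1(\ell)\le\binom{J+\ell}{\ell}\le\frac{(J+r)^\ell}{\ell!}=L^\ell\,\frac{(\eta r)^\ell}{\ell!}\le e^{\eta r}L^\ell.$$
By (4) and induction on $i$,
$$M_{i+1}(\ell)\le e^{\eta r}L^{\ell-i}\prod_{t=1}^i(\kappa_t+\theta L)\qquad\text{for }0\le i\le\ell\le r.$$
Take $i=\ell=r$, and note that $\theta L=\eta/r$. By (2) and the AM–GM inequality,
$$M_{r+1}(r)\le e^{\eta r}\Big(\frac{1+\eta}{r}\Big)^r\le\Big(\frac{e^{2\eta}}r\Big)^r.\qquad\square$$

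The random samples are needed only to bound the memory.

**Lemma 2.4.** *Suppose that items enter a pool independently, and that each item of a set $Z$ enters with probability $p$. Suppose a stage performs at most $Q$ steps on this pool, each from a set determined by the earlier steps. Then, except with probability $e^{-Q/4}$, at most $2Q/p$ items of $Z$ beat a step of the stage.*

*Proof.* Reveal membership in the pool only when it is needed. For a step from $B$, scan $\mathbb N$ in decreasing order of $f(B+x)$, with the fixed tie-breaking, and stop at the first item in the pool. Each step reveals at most one member of the pool. Every item that beats the step is revealed.

The coins of $Z$, in the order revealed, are independent with success probability $p$. Extend this sequence with fresh coins. If more than $2Q/p$ items of $Z$ beat a step, then the first $\lfloor2Q/p\rfloor+1$ coins include at most $Q$ successes. The expected number is at least $2Q$, so by the Chernoff bound this has probability at most $e^{-Q/4}$. $\square$

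**Proposition 2.5.** *With $m=\lceil\sqrt{n/(rQ)}\rceil$ workers, TableGreedy uses capacity $O(\sqrt{nrQ})$ with probability at least $1-1/n$. When $r^r\le1/\epsilon$, we have $Q=O(k\alpha\log(\alpha/\eta)+\log n)$.*

*Proof.* If $p=1$, then $n\le\sqrt{nrQ}$. Otherwise $pn=\sqrt{nrQ}\ge rQ$. By the Chernoff bound and Lemma 2.4, each of the $2r+1$ inequalities $|X_i|\le2pn$ and $|W_i|\le2Q/p$ fails with probability at most $e^{-Q/4}\le1/(3r^2n)$. If all hold, every pool has at most $4\sqrt{nrQ}$ items. The tables contain at most $(r+1)Q$ items in total, and a worker holds only these and its own part of $\mathbb N$. The bound on $Q$ follows from $J+r\le4\alpha$. $\square$

### 2.2 Reducing the Capacity by Levels

With capacity far below $\sqrt n$, the central machine cannot collect all items that beat a step. LevelGreedy instead raises their sampling probability. Each item has a *level*, stored by its worker, and an item of level $q$ is always in the pool.

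> **Algorithm 2: LevelGreedy.** Input: $\mathbb N,r,\epsilon,k$, and an integer $1\le q\le r$.
>
> 1. Set $R=\lfloor r/q\rfloor$, $\;\alpha=\epsilon^{-1/R}$, $\;b=\lceil2qk\alpha/R\rceil$, $\;u=\lceil k\ln(2\alpha)\rceil$ and $\nu=n^{1/(q+1)}$.
> 2. Set $S=\emptyset$, and give every item level $0$.
> 3. For each stage $i=1,\dots,qR+1$:
>    - Let $P_i$ contain each item of level $\ell$ independently with probability $\nu^{\ell-q}$.
>    - If $i\in\{q+1,2q+1,\dots,Rq+1\}$, set $S\leftarrow\mathit{Greedy}(u,S,P_i)$.
>    - If $i\le qR$, set $S\leftarrow\mathit{Greedy}(b,S,P_i)$ and broadcast all steps of this stage. Every item that beats one of them goes up one level.
> 4. Return $S$.

In round $i$ the workers update the levels and return $P_{i+1}$. Thus there are $qR\le r$ rounds.

**Theorem 2.6.** *Suppose $R^R\le1/\epsilon$. LevelGreedy always returns a set of value at least $(1-\epsilon)f(\mathrm{OPT})$ and size at most $5q^2k/\epsilon^{1/R}+k\ln(1/\epsilon)$. With $\lceil n/\nu\rceil$ workers, it uses capacity $O(qrQ\,n^{1/(q+1)})$ with probability at least $1-1/n$, where now $Q=b+u+\lceil4\ln(3r^2n)\rceil$.*

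*Proof.* Since $R\le\alpha$, the size is at most
$$qRb+Ru\le2q^2k\alpha+qR+k\ln(1/\epsilon)+Rk\ln2+R\le5q^2k\alpha+k\ln(1/\epsilon).$$

Let $W_i$ be the set of items that beat a step of stage $i$. Items of level $q$ are in the pool, so each item belongs to at most $q$ of the sets $W_1,\dots,W_{qR+1}$. Let $\psi_0=g(\emptyset)\le1$. For $1\le t\le R$, let $\psi_t$ be the gap after the first $u$ steps of stage $tq+1$.

An item $x\in W_{tq+1}$ beats no step in at least one of the preceding $q$ stages. The last $b$ steps of that stage start from a gap of at most $\psi_{t-1}$. By Lemma 2.3(a), from then on $\partial(x,S)\le\psi_{t-1}/b$. Lemma 2.3(b) now gives
$$\psi_t\le\Big(\frac{|\mathrm{OPT}\cap W_{tq+1}|}{b}+\frac1{2\alpha}\Big)\psi_{t-1}.$$
The numerators sum to at most $qk$. By AM–GM, $\psi_R\le\big(\frac{qk}{Rb}+\frac1{2\alpha}\big)^R\le\alpha^{-R}=\epsilon$.

For the capacity, apply Lemma 2.4 to each round and each level $\ell<q$. Except with probability $qr\,e^{-Q/4}$, at most $2rQ\nu^{q-\ell}$ items ever reach level $\ell+1$, for every $\ell$. While these bounds hold, the next pool has expected size at most $\nu+2qrQ\nu\le3qrQ\nu$. It exceeds $6qrQ\nu$ with probability at most $e^{-Q}$. The total failure probability is at most $(qr+r+1)e^{-Q/4}\le1/n$. Apart from the pool or its own part of $\mathbb N$, a machine holds only $S$, which has at most $(r+1)Q$ items. $\square$

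## 3 HARDNESS RESULTS

We construct a function for which (3) is nearly an equality. Its optimal solution consists of $R+1$ layers. A layer is invisible until a noticeable part of the previous layer is present, and it then takes $q$ rounds to locate.

**Theorem 3.1.** *Let $1\le q\le r$, $R=\lfloor r/q\rfloor$, $\delta\in(0,1/6]$ and $n\ge k$. Put $d=\lfloor\delta^2k/r\rfloor$ and $D=\lfloor(n/k)^{1/q}\rfloor$. Suppose that $d\ge1$ and*
$$3rm\Big(\frac{11s}{dD}\Big)^{d/2}\le\delta.\tag{5}$$
*Consider any randomized $r$-round algorithm with $m$ workers and capacity $s$ whose output satisfies $\mathbb E[f(S)]\ge(1-\epsilon)f(\mathrm{OPT})$ on every instance. Then on some instance with $n$ items,*
$$\mathbb E|S|\ge(1-6\delta)\,c_R\,\frac{k}{\epsilon^{1/R}}-k.$$

Suppose that $m$ is polynomial in $n$ and $s\le n^\gamma$ with $\gamma<1/q$. Then (5) holds for every sufficiently large constant $k$ once $n$ is large. For $q=1$ even linear capacity is allowed: it suffices that $s\le\delta^2n/(88r)$ and $d\ge2\log_2(3rm/\delta)$.

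**The instance.** Let $a=\lfloor(1-\delta)k/R\rfloor$. The layers have sizes $k_1=k-Ra$ and $k_2=\dots=k_{R+1}=a$. Since $d\ge1$, we have $R\le\delta^2k$. It follows that
$$(1-2\delta)k\le Ra\le k-1,\qquad \delta k_i\ge\delta^2k/R\ge qd\quad\text{for all }i.\tag{6}$$
Set
$$Y=\Big\lfloor a\big((1-\delta)^3(R!/\epsilon)^{1/R}-R-1\big)\Big\rfloor.$$
By (6),
$$\frac{(1-\delta)RY}{R+1}\ge(1-\delta)^4Ra\,\frac{c_R}{\epsilon^{1/R}}-Ra-1\ge(1-6\delta)c_R\frac{k}{\epsilon^{1/R}}-k.\tag{7}$$
So it suffices to prove $\mathbb E|S|\ge(1-\delta)RY/(R+1)$, and we may assume $Y\ge1$.

Write $y_+=\max\{y,0\}$. For integers $z\ge0$, define
$$G_{R+1}(z)=(Y-z)_+,\qquad G_i(z)=G_{i+1}(z)+\frac1a\sum_{y>z}G_{i+1}(y)\quad(1\le i\le R).$$
Then
$$G_i(z)-G_i(z+1)=G_{i+1}(z)-G_{i+1}(z+1)+G_{i+1}(z+1)/a.\tag{8}$$
By downward induction, every $G_i$ is nonnegative, nonincreasing and convex. Repeated use of $\sum_{y=z+1}^{Y}\binom{Y-y}{\ell}=\binom{Y-z}{\ell+1}$ gives
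$$G_1(0)=\sum_{\ell=0}^R\binom R\ell a^{-\ell}\binom Y{\ell+1}\le\frac{Y\,(Y/a+R+1)^R}{(R+1)!}\le\frac{(1-\delta)^{3R}\,Y}{(R+1)\,\epsilon}.\tag{9}$$
The first inequality uses $1/(\ell+1)!\le(R+1)^{R-\ell}/(R+1)!$. The second uses the definition of $Y$.

Independently for each layer $i$, choose a random chain
$$\mathbb N=N_{i,0}\supseteq N_{i,1}\supseteq\dots\supseteq N_{i,q},$$
where $N_{i,\ell}$ is a uniform subset of $N_{i,\ell-1}$ of size $k_iD^{q-\ell}$. Each set has density at most $1/D$ in its parent. Different chains may overlap. The progress of $S$ in layer $i$ is
$$\xi_i(S)=\min\Big\{1,\ \frac1{k_i}\min_{1\le\ell\le q}\big(|S\cap N_{i,\ell}|+(\ell-1)d\big)\Big\}.$$
Adding $x\notin S$ raises the inner minimum by one exactly when $x\in N_{i,\ell^*}$, where $\ell^*$ is the largest minimizing index. This index cannot decrease as $S$ grows. Hence $\xi_i$ is monotone and submodular, with marginals at most $1/k_i$.

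Finally, set $g_{R+2}=0$ and
$$g_i(S)=(1-\xi_i(S))\,G_i(|S|)+(\xi_i(S)-\delta)_+\,g_{i+1}(S),\qquad f(S)=G_1(0)-g_1(S).$$
A function is *supermodular* if its negative is submodular.

**Lemma 3.2.** *For $1\le i\le R+1$, the function $g_i$ is nonnegative, nonincreasing and supermodular. For $|S|=z$ and $x\notin S$, it satisfies*
$$(1-\delta)g_{i+1}(S)\le g_i(S)\le G_i(z),$$
$$g_i(S)-g_i(S+x)\le G_i(z)-G_i(z+1)+G_i(z+1)/k_i.$$

We first show that the lemma implies the theorem.

**Proof of Theorem 3.1.** By Lemma 3.2, $f$ is monotone and submodular and is at most $G_1(0)$. Also $f(\emptyset)=0$. The set $\bigcup_iN_{i,q}$ has at most $k$ items and has $\xi_i=1$ for all $i$, so $g_1$ vanishes on it. Thus $f(\mathrm{OPT})=G_1(0)$.

*What a machine can see.* List the hidden sets in order, writing $H_t=N_{i,\ell}$ for $t=(i-1)q+\ell$ and $1\le\ell\le q$. Define $f_t$ like $f$, but delete the terms after the $\ell$-th from the minimum in $\xi_i$, and replace $g_{i+1}$ by $0$. Then $f_t(S)$ depends only on $|S|$ and $S\cap H_1,\dots,S\cap H_t$.

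If $|S\cap H_t|\le d$, the $\ell$-th term is at most $\ell d$, and all deleted terms are at least $\ell d$. With (6), this shows
$$|S\cap H_t|\le d\quad\Longrightarrow\quad\xi_i(S)\le\delta\ \text{ and }\ f(S)=f_t(S).\tag{10}$$

*Each round reveals one hidden set.* Fix the coins of the algorithm. Consider an ideal run in which, for each $t$, queries inside $C_{t-1}$ and queries of the workers in round $t$ are answered by $f_t$. If these answers are inconsistent, let the algorithm continue in any fixed way that respects the capacity. In the ideal run, $C_{t-1}$ is determined by $H_1,\dots,H_{t-1}$. The workers' sets in round $t$ are determined by these sets together with $C_{t-1}\cap H_t$.

Call the ideal run *good* if both of the following hold:

- $|C_{t-1}\cap H_t|\le d/2$ for every $t\le r+1$;
- $|(T\setminus C_{t-1})\cap H_t|\le d/2$ for every $t\le r$ and every worker's set $T$ in round $t$.

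Condition on $H_1,\dots,H_{t-1}$. Then $H_t$ is a uniform subset of its parent, of density at most $1/D$. By (5) and (6), the parent has at least $k_iD\ge dD\ge2s$ items. If we also condition on $C_{t-1}\cap H_t$, the rest of $H_t$ is therefore uniform in the rest of the parent, with density at most $2/D$. With $\tau=\lfloor d/2\rfloor+1$, each inequality above fails with probability at most
$$\binom s\tau\Big(\frac2D\Big)^\tau\le\Big(\frac{2es}{\tau D}\Big)^\tau\le\Big(\frac{11s}{dD}\Big)^{d/2}.$$
There are $r+1+rm\le3rm$ inequalities. By (5), the ideal run is good with probability at least $1-\delta$. In a good run all answers are correct by (10), so the real run coincides with it.

*The size of the output.* Since $Rq<r+1\le(R+1)q$, the set $H_{r+1}$ belongs to layer $R+1$. In a good run, the output $S\subseteq C_r$ therefore has $\xi_{R+1}(S)\le\delta$ by (10). Lemma 3.2 gives
$$g_1(S)\ge(1-\delta)^Rg_{R+1}(S)\ge(1-\delta)^{R+1}(Y-|S|).$$
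In every other run $g_1(S)\ge0$. Averaging over the instance and the coins, the approximation guarantee yields
$$\epsilon\,G_1(0)\ge\mathbb E[g_1(S)]\ge(1-\delta)^{R+1}\big((1-\delta)Y-\mathbb E|S|\big).$$
By (9),
$$\mathbb E|S|\ge(1-\delta)Y-\frac{(1-\delta)^{2R-1}Y}{R+1}\ge\frac{(1-\delta)RY}{R+1}.$$
Some instance attains this average, and (7) completes the proof. $\square$

**Proof of Lemma 3.2.** We use downward induction on $i$. Let $A(S)=G_i(|S|)$ and $B=g_{i+1}$. Both functions are nonnegative, nonincreasing and supermodular. Moreover, $A-B$ is nonnegative and nonincreasing. For $i=R+1$ this holds because $B=0$. For $i\le R$ it follows from the induction hypothesis, together with $G_i\ge G_{i+1}$, equation (8), and $k_{i+1}=a$.

For $t\in[0,1]$, define
$$\begin{aligned}\Phi(t,S)&=(1-t)A(S)+(t-\delta)_+B(S)\\&=(1-t)\big(A(S)-B(S)\big)+\big(1-\min\{t,\delta\}\big)B(S).\end{aligned}$$
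Then $g_i(S)=\Phi(\xi_i(S),S)$. The two expressions show that $(1-\delta)B\le\Phi\le A$. They also give three properties.

1. For fixed $t$, the function $\Phi(t,\cdot)$ is nonincreasing and supermodular.
2. For fixed $S$, the function $\Phi(\cdot,S)$ is convex, with slopes in $[-A(S),0]$.
3. For $t\le t'$, the difference $\Phi(t,S)-\Phi(t',S)$ is nonincreasing in $S$, since it is a nonnegative combination of $A-B$ and $B$.

Let $t=\xi_i(S)$ and $c=\xi_i(S+x)-t$. Then
$$g_i(S)-g_i(S+x)=\big[\Phi(t,S)-\Phi(t,S+x)\big]+\big[\Phi(t,S+x)-\Phi(t+c,S+x)\big].$$
Both brackets are nonnegative, so $g_i$ is nonincreasing. The first is at most $A(S)-A(S+x)$, because $B$ drops by no more than $A$ does and $1-t+(t-\delta)_+\le1$. The second is at most $cA(S+x)\le G_i(z+1)/k_i$. This proves the bound on the drop.

Now replace $S$ by a superset $S'$ with $x\notin S'$. The corresponding parameters satisfy $t'\ge t$ and $c'\le c$. In the first bracket, change $S$ to $S'$ and then $t$ to $t'$. By properties 1 and 3 respectively, neither change increases it. In the second bracket, change $c$ to $c'$, then $t$ to $t'$, and then $S$ to $S'$. The first two changes do not increase it by property 2, and the last does not by property 3. Hence $g_i$ is supermodular. $\square$

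When there are many rounds, the bottleneck is the sequential bound $k\ln(1/\epsilon)$. This bound is known; see [8, 16]. We include a short proof of the form we need.

**Proposition 3.3.** *Fix integers $\omega\ge1$ and $k\ge\omega+2$, and fix $\epsilon<1/3$. For large $n$, any algorithm that makes at most $n^\omega$ queries and guarantees expected value $(1-\epsilon)f(\mathrm{OPT})$ has $\mathbb E|S|\ge(k-\omega-1)\ln(1/(3\epsilon))$ on some instance.*

*Proof.* Let $\lambda=1-1/(k-\omega)$. Put $\phi(y)=\lambda^y$ for $y\le\omega$, and $\phi(y)=\lambda^\omega(k-y)/(k-\omega)$ for $\omega\le y\le k$. This sequence is nonincreasing and convex, and $\phi(y)\le\lambda^y$. For a uniform $k$-set $O$, the function
$$f(S)=1-\max\big\{\epsilon,\ \phi(|S\cap O|)\,\lambda^{|S\setminus O|}\big\}$$
is monotone and submodular, with optimum $f(O)=1-\epsilon$.

We have $f(S)=1-\max\{\epsilon,\lambda^{|S|}\}$ unless $|S|<k\ln(1/\epsilon)$ and $|S\cap O|>\omega$. For a fixed $S$, this exception has probability $O(n^{-\omega-1})$. Consider the run in which all queries are answered by the formula, which does not depend on $O$. With probability $1-O(1/n)$, neither its queries nor its output are exceptions, and then it is the real run. Thus $\mathbb E[\lambda^{|S|}]\le1-(1-\epsilon)^2+O(1/n)\le3\epsilon$. Jensen's inequality and $\ln(1/\lambda)\le1/(k-\omega-1)$ finish the proof. $\square$

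We now combine the bounds. In the following statement, $k$ is sufficiently large in terms of the other parameters, and $n$ is sufficiently large in terms of all of them.

**Corollary 3.4.** *Fix integers $q\ge1$ and $\omega\ge2$, and let $1/(q+1)<\gamma<1/q$. Consider $r$-round algorithms with capacity $n^\gamma$ and at most $n^\omega$ workers that guarantee expected value $(1-\epsilon)f(\mathrm{OPT})$.*

*(a) If $q=1$ and $r$ is fixed, the optimal expected size is $(c_r+o(1))\,k/\epsilon^{1/r}$ as $\epsilon\to0$.*

*(b) If at most $n^\omega$ queries are allowed, then for all $r\ge q$ and $\epsilon\le1/4$ the optimal size is $\Theta\big(k/\epsilon^{1/\lfloor r/q\rfloor}+k\ln(1/\epsilon)\big)$. This holds for expected and worst-case size, with constants depending only on $q$.*

*Proof.* To make the capacity a hard bound, run our algorithms with error $\epsilon-1/n$ and return $\emptyset$ on overflow. Part (a) follows from Theorem 2.2(b), Proposition 2.5 and Theorem 3.1, with $\eta$ and $\delta$ tending to zero slowly.

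For the upper bound in (b), let $r_*$ be the largest integer with $r_*^{r_*}\le1/\epsilon$. If $R\le r_*$, apply Theorem 2.6. Otherwise apply it with only $qr_*$ rounds, and use
$$\epsilon^{-1/r_*}<(r_*+1)^{1+1/r_*}\le4r_*\le4\big(1+\ln(1/\epsilon)\big).$$
For the lower bound, Theorem 3.1 with $\delta=1/12$ gives $k/(2e\,\epsilon^{1/R})-k$. Proposition 3.3 gives $\Omega(k\ln(1/\epsilon))$, which also absorbs the term $-k$. $\square$

## 4 CONCLUSIONS

For capacity $n^\gamma$ with $1/2<\gamma<1$, the optimal expected size of an $r$-round $(1-\epsilon)$-approximation is asymptotically $\frac{(r!)^{1/r}}{r+1}\,k/\epsilon^{1/r}$. For smaller $\gamma$ with $1/\gamma$ not an integer, the exponent of $1/\epsilon$ becomes exactly $1/\lfloor r/q\rfloor$, where $q=\lfloor1/\gamma\rfloor$ and $r\ge q$.

Two constants remain undetermined. For worst-case size with large capacity, our bounds differ by a factor $1+1/r$. For $q\ge2$, they differ by a factor $O(q^2)$.
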